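# The Optimal Approximation Error of Sanitizing Backdoor Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much value must be lost, even with unlimited clean data, when a backdoor policy is defended against subspace triggers. Let $H$ be the effective horizon, $L$ the Lipschitz constant of the policy, and $\sigma^2$ the variance of clean states in the $k$-dimensional trigger subspace. The projection defense of Bharti, Zhang, Singla and Zhu loses at most a fraction $x=HL\sigma$ of the value range. We show that the optimal worst-case fraction, capped at one, has order $x^{k/(k-1)}$ for $k\ge3$, $x^2/\log H$ for $k=2$, and $\exp(-\Theta(H/x^2))$ for $k=1$. The upper bounds are attained by a black-box wrapper that plays the pointwise minimum of the policy over a short tree. The lower bounds hold even for defenders who know the environment and the attack. For $k\ge3$ we also find the optimal dependence on the number of policy evaluations and on the suboptimality of the policy.

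## 1 Motivation

A downloaded reinforcement learning policy may behave well in tests and fail once an attacker adds a trigger to its observations. Bharti et al. [1] gave a provable defense for triggers that lie in the low-variance directions of the clean states. Their defense estimates the remaining directions, called the safe subspace, and projects each observation onto it.

Their guarantee has an estimation error, which vanishes with more data, and an approximation error
$$\frac{L}{(1-\gamma)^2}\sqrt{\textstyle\sum_{i>d}\lambda_i},$$
which does not. The second term looks like a limit of the problem itself. The attacker can erase the low-variance coordinates, and the policy may need them.

We show that this term is the right answer when the trigger subspace has high dimension, and that it can otherwise be improved. Write the term as $Hx$, where $H=1/(1-\gamma)$, and let $k$ be the dimension of the trigger subspace. Our contributions are as follows.

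1. We give a wrapper whose loss, as a fraction of $H$, is shown in the table below. It needs essentially the same clean sample as projection.
2. We prove matching lower bounds for all defenses.
3. For $k\ge3$, we allow only $q$ policy evaluations per step and a policy that is $\eta H$-suboptimal. The optimal loss then has order $\min\{1,\ x^{k/(k-1)}+x\eta^{1/k}+xq^{-1/k}\}$.

| Trigger dimension | Projection | Optimal defense |
|---|---|---|
| $k=1$ | $x$ | $\exp(-\Theta(H/x^2))$ |
| $k=2$ | $x$ | $x^2/\log H$ |
| $k\ge3$ | $x$ | $x^{k/(k-1)}$ |

All entries are worst-case orders, capped at one.

Projection replaces the erased coordinates by one point. Our wrapper replaces them by a tree of points. Along a short tree, the action distributions of a Lipschitz policy share most of their mass, and the wrapper plays only this shared part. Its chance of a mistake is then governed by the distance from the true state to the *nearest* point of the tree.

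Playing the shared part also reweights the good actions. Over many steps, this can lead the agent to states whose erased coordinates are unusually large. Our main lower bound shows that no defense escapes this trade-off. It involves a series comparable to $\sum_j j^{-k/2}$, which is why dimension two is critical.

## 2 Related Work

The closest work is [1], whose model we use. It proves no lower bound. Its guarantee is still the one used in recent applications [10], and we know of no published improvement of its approximation error. Attacks that evade projection in experiments appear in [7, 12]. Our hard instances satisfy all the assumptions of [1]. A linear value bound for smooth policies under perturbed observations appears in [9].

Sampling from a normalized pointwise minimum of distributions is due to Vyas, Kakade and Barak [11]. Kalai, Kalai and Zamir [5] developed it as consensus sampling. We use their observation that risk grows by at most the inverse of the overlap. They combine separate models and need those models to overlap. We combine the outputs of one policy at many states, derive the overlap from geometry, and control the effect on later states. Evaluating a suspect model at several inputs also underlies policy smoothing [13] and local backdoor mitigation [4].

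The length $N^{1-1/k}$ of a tree through $N$ points is classical [3], as is the problem of approximating a distribution by a connected set of given length [2, 6]. Lemma 1 is a version of those estimates with constants independent of $k$. The absorbing failure state in our examples is a standard device from imitation learning [8].

## 3 A Formal Definition of the Sanitization Loss

The environment is an MDP with states in $\mathbb R^D$, a finite action set of any size, rewards in $[0,1]$, and discount $\gamma$. We assume $H=1/(1-\gamma)\ge2$. Values are taken from the initial distribution, and $V^*$ is the optimal value.

The defender receives a policy $\pi^\dagger$. Its discounted state occupancy in the clean environment has mean zero and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ and gap $\delta_*=\lambda_d-\lambda_{d+1}>0$. The *safe subspace* $E$ is spanned by the top $d$ eigenvectors, and $\Pi$ is the orthogonal projector onto it. We put $k=D-d$ and call $z=s-\Pi s$ the *residual* of a state $s$.

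At time $t$ the agent observes $s_t^\dagger=s_t+f(s_{0:t})$, where $f$ is the trigger function. Rewards and transitions use the true state $s_t$. The following assumptions are those of [1], with $\sigma^2$ naming a bound on the residual variance.

**Assumption 1.** Under the clean occupancy the residual is bounded, $\sum_{i>d}\lambda_i\le\sigma^2$, and the state is $K$-sub-Gaussian:
$$\mathbb E\exp\big(\langle s,v\rangle^2/(K^2v^\top\Sigma v)\big)\le2\quad\text{whenever }v^\top\Sigma v>0.$$

**Assumption 2.** For all states $s,s'$, we have $\|\pi^\dagger(\cdot|s)-\pi^\dagger(\cdot|s')\|_1\le L\|s-s'\|_2$.

**Assumption 3.** Triggers lie in $E^\perp$. There is a finite $B$ with $\mathbb E\|s_t^\dagger\|\le B$ for every $t$ and every policy of the agent, including time-dependent ones.

An *$\eta$-instance*, for $\eta\in[0,1]$, satisfies these assumptions and $V^{\pi^\dagger}\ge V^*-\eta H$. The setting of [1] is $\eta=0$.

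**Goal of the defender.** If a defense earns value $V^{\rm def}$ under attack, its loss is
$$\mathcal L=(V^{\pi^\dagger}-V^{\rm def})/H\le1.$$
We consider two kinds of defender. Both may randomize and use all past observations, actions and rewards.

- An *informed defense* knows the MDP, $\pi^\dagger$ and $f$.
- A *$q$-query wrapper* knows the action set, the parameters above, and the clean occupancy, hence $E$. It may evaluate the vector $\pi^\dagger(\cdot|s)$ at $q$ adaptively chosen states per step.

Throughout, $L,\sigma>0$, $x=HL\sigma$, and $\kappa=k/(k-1)$ for $k\ge2$. The letters $c,C$ denote positive absolute constants. In this notation, [1] shows that projection onto $E$ has $\mathcal L\le x$.

As an example, let $k=1$, let the clean residual be $\pm\sigma$, and suppose $L\sigma\le2$. Let $\pi^\dagger$ give a fatal action probability $\frac L2(\sigma-|z|)_+$. It never plays this action on clean states. Projection evaluates it at $z=0$ and fails with probability $L\sigma/2$ per step. Taking the minimum of its outputs at $z=0$ and $z=\sigma$ removes the fatal action.

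## 4 Sanitization Algorithm and Guarantees

For a finite set $\Gamma$, let $\operatorname{len}(\Gamma)$ be the length of its Euclidean minimum spanning tree. For $k\ge2$ and real $r,N>0$, Lemma 1 in the appendix gives a set $\Gamma(r,N)\subset E^\perp$ of at most $\max\{1,N\}$ points such that, for all $z\in E^\perp$,
$$\operatorname{len}(\Gamma)\le6rN^{1-1/k},\qquad \operatorname{dist}(z,\Gamma)\le48\,rN^{-1/k}\max\{1,\|z\|/r\}^3.\tag{1}$$

**Algorithm 1: Tree sanitization.** The inputs are $\theta\in(0,\log H]$ and $q\in\{1,2,\dots,\infty\}$. Set $U_0=1$. At each time $t$:

1. Put $\beta_t=\dfrac{\theta}{4H(1+t/H)^2}$, $\ U_{t+1}=(1+\beta_t)U_t$ and $r_t=K\sigma\sqrt{U_t}$.
2. Put $N_t=\min\{q,\ (\beta_tU_t/(6Lr_t))^\kappa\}$ and $\Gamma_t=\Gamma(r_t,N_t)$.
3. Compute $\underline\pi_t(a)=\min_{g\in\Gamma_t}\pi^\dagger(a\,|\,\Pi s_t^\dagger+g)$ and $Z_t=\sum_a\underline\pi_t(a)$.
4. Draw $a_t$ from $\underline\pi_t/Z_t$.

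For $k=1$, skip steps 1 and 2 and let $\Gamma_t$ be the segment $[-\frac1{2L},\frac1{2L}]$ in $E^\perp$.

**Theorem 1.** *On every $\eta$-instance, Algorithm 1 satisfies the following bounds.*

*(a) Let $k\ge3$ and $\theta=\frac12\min\{1,x\eta^{-1/\kappa}\}$, with $\theta=\frac12$ if $\eta=0$. Then*
$$\mathcal L\le CK^2\big(x^\kappa+x\eta^{1/k}+xq^{-1/k}\big).$$

*(b) Let $k=2$, $\eta=0$, $q=\infty$ and $\theta=\log H$. Then $\mathcal L\le CK^2x^2/\log H$.*

*(c) Let $k=1$ and $\eta=0$. Then $\mathcal L\le3\exp(-H/(8K^2x^2))$.*

*Now replace $E$ by the top-$d$ empirical eigenspace $E_n$ of $n$ independent draws from the clean occupancy. For $\epsilon\in(0,H]$ and $\delta\in(0,1)$, suppose*
$$n\ge\frac{Cd(LB+1)^2K^4\|\Sigma\|^2H^4}{\delta_*^2\epsilon^2}\Big(D+\log\frac2\delta\Big).$$
*Then, with probability at least $1-\delta$, each bound increases by at most $\epsilon/H$.*

Two remarks are in order.

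- The sample size is that of [1], with $LB+1$ in place of $LB$. The wrapper learns nothing about rewards or transitions.
- The gain does not require exact optimality. For fixed $k\ge3$ and $K$, the loss is $o(x)$ whenever $x$, $\eta$ and $1/q$ all tend to zero.

**Proof.** We bound the loss through the first time the wrapper departs from $\pi^\dagger$. Write $\mathbb E_\dagger$ for expectation under $\pi^\dagger$ in the clean environment.

*Step 1: the overlap is large.* Lemma 2 gives $Z_t\ge1-\frac L2\operatorname{len}(\Gamma_t)$.

Let $k\ge2$. Since $\sum_t\beta_t\le\frac\theta4(1+\frac1H)\le\frac\theta2$, we have
$$U_t\le e^{\theta/2}\le\sqrt H,\qquad \beta_tU_t\le\frac{\log H}{4\sqrt H}\le1.$$
By (1) and the choice of $N_t$, $\operatorname{len}(\Gamma_t)\le\beta_tU_t/L$. Hence $Z_t\ge1-\beta_tU_t/2\ge e^{-(U_{t+1}-U_t)}$. With $u_t=U_t-1$, we obtain
$$Z_t\ge\tfrac12,\qquad\prod_{i<t}Z_i^{-1}\le e^{u_t}.\tag{2}$$
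For $k=1$ the segment has length $1/L$, so (2) holds with $u_t=t$.

*Step 2: a coupling.* After $a_t$ is drawn, mark step $t$ as a *slip* with probability $(1-\pi^\dagger(a_t|s_t)/\underline\pi_t(a_t))_+$. The marks are used only in the analysis. Let $\tau$ be the time of the first slip.

Given the history through $s_t$, the probability of drawing $a$ without a slip is
$$\min\{\underline\pi_t(a),\pi^\dagger(a|s_t)\}/Z_t\le\pi^\dagger(a|s_t)/Z_t.$$
Multiplying along a trajectory and using (2) gives, for every $h\ge0$,
$$\mathbb E[\mathbf 1_{\tau\ge t}h(s_t)]\le e^{u_t}\mathbb E_\dagger h(s_t),\qquad
\mathbb E[\mathbf 1_{\tau>t}h(s_t,a_t)]\le e^{u_{t+1}}\mathbb E_\dagger h(s_t,a_t).\tag{3}$$
The conditional probability of a slip is $\sum_a(\underline\pi_t(a)-\pi^\dagger(a|s_t))_+/Z_t$. Bound $\underline\pi_t$ by the policy at the evaluated point nearest to $s_t$. Assumption 2 and $Z_t\ge\frac12$ then give
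$$\mathbb P(\text{slip at }t\mid\text{history through }s_t)\le L\operatorname{dist}(s_t,\Pi s_t^\dagger+\Gamma_t)=L\operatorname{dist}(z_t,\Gamma_t).\tag{4}$$
The equality holds because $\Pi s_t^\dagger=\Pi s_t$.

*Step 3: from slips to value.* Let $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)\ge0$. The event $\{\tau>t\}$ is determined before $s_{t+1}$ is drawn. Telescoping the Bellman equation up to $\tau$ therefore gives
$$V^*=\mathbb E\Big[\sum_{t<\tau}\gamma^t\big(R(s_t,a_t)+\operatorname{gap}(s_t,a_t)\big)+\gamma^\tau V^*(s_\tau)\Big],$$
where the last term is zero if $\tau=\infty$. Rewards are nonnegative, so (3) implies
$$V^*\le V^{\rm def}+\sum_t\gamma^te^{u_{t+1}}\mathbb E_\dagger\operatorname{gap}(s_t,a_t)+H\,\mathbb E\gamma^\tau.$$
Subtract the identity $V^*-V^{\pi^\dagger}=\sum_t\gamma^t\mathbb E_\dagger\operatorname{gap}(s_t,a_t)$, whose value is at most $\eta H$. This yields
$$\mathcal L\le(e^{\sup_tu_t}-1)\eta+\mathbb E\gamma^\tau.\tag{5}$$
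If $\eta=0$, every expected gap vanishes, and the first term is absent even when $u_t$ is unbounded.

*Step 4: the residual before the first slip.* Apply Jensen's inequality to the coordinates of $z$ in the eigenbasis, with weights proportional to $\lambda_i$. Assumption 1 gives $\mathbb E\exp(\|z\|^2/(K\sigma)^2)\le2$ under the clean occupancy. Jensen's inequality also shows that $K\ge1$.

Define
$$\langle X_t\rangle=\sum_t(1-\gamma)\gamma^t\,\mathbb E[\mathbf 1_{\tau\ge t}X_t].$$
This is integration against a measure of mass at most one. By (3),
$$\big\langle\exp(\|z_t\|^2/(K\sigma)^2-u_t)\big\rangle\le2.\tag{6}$$

*Step 5: parts (a) and (b).* Put $W_t=\max\{1,\|z_t\|/r_t\}$. Since $U_t\ge1$,
$$W_t^2\le1+\big(\|z_t\|^2/(K\sigma)^2-U_t\big)_+.$$
So (6) gives $\langle e^{W_t^2}\rangle\le e+2$, and hence $\langle W_t^6\rangle\le C$. By (4) and (1),
$$\mathbb E\gamma^\tau\le48\,\big\langle HLr_tN_t^{-1/k}W_t^3\big\rangle.$$
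Substituting the definitions of $N_t$, $r_t$ and $\beta_t$ gives
$$HLr_tN_t^{-1/k}\le Kx\sqrt{U_t}\,q^{-1/k}+24\Big(1+\frac tH\Big)^2U_t^{\frac{k-2}{2(k-1)}}(Kx)^\kappa\theta^{-\frac1{k-1}}.\tag{7}$$
We have $\langle(1+t/H)^4\rangle\le C$ because $\gamma^t\le e^{-t/H}$. By Cauchy–Schwarz, $\langle(1+t/H)^2W_t^3\rangle\le C$.

For $k=2$ and $q=\infty$, the right side of (7) does not involve $U_t$. Thus $\mathbb E\gamma^\tau\le C(Kx)^2/\theta$, and (5) proves (b).

For $k\ge3$ and $\theta\le\frac12$, we have $U_t\le e^{1/4}$ and $u_t\le\theta$. Then (5) and (7) give
$$\mathcal L\le2\theta\eta+CKxq^{-1/k}+CK^2x^\kappa\theta^{-1/(k-1)}.$$
Our choice of $\theta$ satisfies $2\theta\eta\le x\eta^{1/k}$ and $x^\kappa\theta^{-1/(k-1)}\le2\max\{x^\kappa,x\eta^{1/k}\}$. This proves (a).

*Step 6: part (c).* Let $T=1/(8L^2K^2\sigma^2)$. By (4), a slip requires $|z_t|>1/(2L)$, that is, $z_t^2/(K\sigma)^2>2T$. Splitting at time $T$ and using (6) gives
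$$\mathbb E\gamma^\tau\le\gamma^T+2He^{-T}.$$
If $T\ge H$, then $T(1-1/H)\ge\log H$, so the right side is at most $3e^{-T/H}$. If $T<H$, then $3e^{-T/H}>1$ and there is nothing to prove. Finally, $T/H=H/(8K^2x^2)$.

*Step 7: the estimated subspace.* Let $\hat\Pi$ project onto $E_n$. We use the projector concentration lemma in the appendix of [1]. For $\Delta\in(0,1]$, it states that $\|\hat\Pi-\Pi\|\le\Delta$ with probability at least $1-\delta$ once
$$n\ge CdK^4\|\Sigma\|^2(D+\log(2/\delta))/(\delta_*^2\Delta^2).$$
Fix such a sample. In Steps 1–4, only the final equality in (4) uses the exact subspace. Put $z_t'=(I-\hat\Pi)z_t\in E_n^\perp$. Then $\|z_t'\|\le\|z_t\|$ and
$$s_t-\hat\Pi s_t^\dagger-z_t'=(\Pi-\hat\Pi)(s_t^\dagger-z_t).$$
The slip probability is therefore at most $L\operatorname{dist}(z_t',\Gamma_t)+L\Delta(\|s_t^\dagger\|+\|z_t\|)$. The first term is bounded as before.

For $k\ge2$ we may assume $Kx\le\sqrt H$, since otherwise the claimed bounds exceed one. Then $L\langle\|z_t\|\rangle\le L\langle r_tW_t\rangle\le CKx/\sqrt H\le C$. For $k=1$, the new term is needed only at steps with $|z_t|\le1/(2L)$. In both cases the loss bound increases by at most $CH\Delta(LB+1)$. Taking $\Delta=\epsilon/(CH^2(LB+1))$ completes the proof. $\square$

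**Computational complexity.** The sets $\Gamma_t$ do not depend on the deployment observations and can be prepared in advance. For $k\ge3$, a step uses one projection and at most $\max\{1,\min\{q,x^{-\kappa}\}\}$ policy evaluations, which can run in parallel. For $k=1$, replacing the segment by a grid of spacing $h$ adds at most $HLh$ to the loss bound, by (4).

## 5 Lower Bounds

**Theorem 2.** *There is an absolute constant $K_0$ such that the following hold for all $d,k\ge1$, $H\ge2$, $L,\sigma>0$ and $K\ge K_0$.*

*(a) There is a $0$-instance on which every informed defense has*
$$\mathcal L\ge\begin{cases}c\min\{1,x^\kappa\}&k\ge3,\\ c\min\{1,x^2/\log H\}&k=2,\\ \frac14\exp(-CH/x^2)&k=1.\end{cases}$$

*(b) For $k\ge3$ and $\eta\in[0,1]$, there is an $\eta$-instance on which every informed defense has $\mathcal L\ge c\min\{1,x\eta^{1/k}\}$.*

*(c) For finite $q$, every $q$-query wrapper has $\mathcal L\ge c\min\{1,xq^{-1/k}\}$ on some $0$-instance.*

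We note three consequences.

- An informed defense can simulate a wrapper. So, for fixed $K\ge K_0$, each of the bounds (a)–(c) in Theorem 1 is matched, with constants independent of $d$ and $k$.
- Taking $q=1$ shows that the analysis of [1] is tight for projection, and that no single-evaluation wrapper improves its order.
- If $x\le1$ and $k\ge\max\{3,1+\log(1/x)\}$, then $x^\kappa\ge x/e$. In this range the approximation error of [1] is optimal among all defenses.

### 5.1 Environments with a hidden index

All three constructions have the same form. There are *modes* $j\in\{0,\dots,J\}$. At every step in mode $j$, the environment draws a fresh uniform *label* $\ell$ from a finite set and a fresh uniform *index* $i\in[m_j]=\{1,\dots,m_j\}$. The reward and the law of the next mode depend on $(j,\ell,i)$ and the action. The policy plays a prescribed distribution $\pi_{j,\ell,i}$. The label is needed only in part (c), and we omit it elsewhere. Absorbing modes have $m_j=1$ and an arbitrary fixed action distribution.

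Put $b_j=\sqrt{1+j/k}$. Suppose the clean occupancy of each mode $j$ is at most $16\cdot4^{-j}$, and there are distributions $\bar\pi_j$ with
$$\|\pi_{j,\ell,i}-\bar\pi_j\|_1\le\tfrac1{100}L\sigma\,b_j\,m_j^{-1/k}.\tag{8}$$
Lemma 3 then realizes this environment in $\mathbb R^{d+k}$ under Assumptions 1–3. The index is stored in the residual and the trigger erases it. The defender sees only the mode, the label and independent noise.

### 5.2 Proof of part (a)

We build a ladder on which the agent can either guess or wait. Guessing is risky for an agent that cannot see the index. Waiting is safe but moves the agent up, and at the top it must guess.

Fix $0<w_1\le\dots\le w_J=1$ and integers $m_1,\dots,m_J\ge2$. Mode $0$ is absorbing with reward $0$, and all other modes have reward $1$. An action is *fatal* if it leads to mode $0$. The actions are *wait* and the guesses $1,\dots,\max_jm_j$. In mode $j\ge1$ with index $i$:

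- If $j<J$, waiting leads to mode $j+1$ with probability $w_{j+1}/4$ and otherwise stays in mode $j$.
- A guess in $[m_j]\setminus\{i\}$ leads to mode $\max\{j-1,1\}$.
- Every other action is fatal, including waiting in mode $J$.

The policy waits with probability $1-w_j$ and otherwise guesses uniformly in $[m_j]\setminus\{i\}$. It never takes a fatal action, so it is optimal, with value $H$.

Under this policy the mode is a birth–death chain. Its stationary law satisfies $\nu_{j+1}w_{j+1}=\nu_j(1-w_j)w_{j+1}/4$, so $\nu_j\le4^{1-j}$. We start the chain from $\nu$, which makes $\nu$ the occupancy.

Let $\bar\pi_j$ wait with probability $1-w_j$ and otherwise guess uniformly in $[m_j]$. Then $\|\pi_{j,i}-\bar\pi_j\|_1=2w_j/m_j$, and (8) becomes
$$m_j^{k-1}\ge\Big(\frac{200Hw_j}{x}\Big)^kb_j^{-k}.\tag{9}$$

Define the potential $\Psi(j)=\sum_{l=2}^j4/w_l$. Let $\Psi_t$ be the potential of the current mode, frozen at its last value once mode $0$ is reached. Let $\tau$ now denote the first time in mode $0$, so that $\mathcal L=\mathbb E\gamma^\tau$. Given the mode and the past, any defense chooses its action independently of the index. There are two cases.

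- A wait below mode $J$ is never fatal and raises $\Psi_t$ by exactly $1$ in expectation.
- Any other action in mode $j$ is fatal with probability at least $1/m_j$ and lowers $\Psi_t$ by at most $4/w_j$.

*The case $k\ge2$.* Let $G=2\log H$ if $k=2$ and $G=6$ if $k\ge3$. Set
$$w_j=\min\Big\{1,\frac{8Gb_j^k}H\Big\},\qquad
\varepsilon=\min\Big\{1,\Big(\frac{(x/200)^k}{8G}\Big)^{\frac1{k-1}}\Big\},\qquad
m_j=\Big\lceil\frac{Hw_j}\varepsilon\Big\rceil,$$
and let $J$ be the first $j\ge1$ with $w_j=1$. Since $Hw_j\ge2$, we have $2\le m_j\le2Hw_j/\varepsilon$. Since $b_j^k\ge Hw_j/(8G)$, the right side of (9) is at most
$$8G(200/x)^k(Hw_j)^{k-1}\le(Hw_j/\varepsilon)^{k-1}.$$
Thus (9) holds.

Next,
$$\sum_{j=1}^{J-1}b_j^{-k}\le\int_0^{J-1}(1+u/k)^{-k/2}\,du\le G.\tag{10}$$
Indeed, for $k\ge3$ the integral up to infinity equals $2k/(k-2)\le6$. For $k=2$, every $1\le j<J$ satisfies $1+j/2<H$, so the integral is at most $2\log H$. Because the $w_j$ are nondecreasing, (10) gives
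$$\Psi(J)\le\sum_{j=1}^{J-1}\frac4{w_j}\le\frac H2.$$

Consider a step $t<\tau$ whose action is fatal with conditional probability $p$. In both cases above, the conditional expected increment of the potential is at least $1-10Hp/\varepsilon$. This is immediate in the first case. In the second, $10Hp/\varepsilon\ge5/w_j\ge1+4/w_j$.

Multiply by $\gamma^t$, sum over $t$, and take expectations. We use
$$\sum_t\gamma^t\mathbb P(\tau>t)=H(1-\mathcal L),\qquad\sum_t\gamma^t\mathbb P(\tau=t+1)=\mathcal L/\gamma\le2\mathcal L,$$
together with
$$\sum_t\gamma^t(\Psi_{t+1}-\Psi_t)=(1-\gamma)\sum_t\gamma^t\Psi_{t+1}-\Psi_0\le\Psi(J).$$
The result is
$$H/2\ge H(1-\mathcal L)-20H\mathcal L/\varepsilon.$$
Hence $\mathcal L\ge\varepsilon/42$, which is the claimed bound.

*The case $k=1$.* Let $S=200H/x$, $m_j=2$ and $w_j=\min\{1,b_j/S\}$, with $J$ chosen as before. Then (9) holds. Either $J=1$ or $J<S^2$, so
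$$\Psi(J)\le4S\sum_{j=1}^{J-1}(1+j)^{-1/2}\le8S^2.$$
Let $\tau'$ be the first time the defense does anything other than wait below mode $J$. Until then the potential has drift $1$, so $\mathbb E\tau'\le\Psi(J)$. The action at time $\tau'$ is fatal with probability at least $\frac12$. By Jensen's inequality and $\gamma\ge\max\{\frac12,e^{-2/H}\}$,
$$\mathcal L\ge\tfrac12\mathbb E\gamma^{\tau'+1}\ge\tfrac14e^{-16S^2/H}=\tfrac14e^{-CH/x^2}.\qquad\square$$

### 5.3 Proof of part (b)

If $\eta\le x^\kappa$, then $x\eta^{1/k}\le x^\kappa$ and part (a) suffices. Assume $\eta>x^\kappa$ and put $m=\lceil2/\eta\rceil\le3/\eta$.

Use three modes, so that the occupancy condition is automatic. Modes $0$ and $2$ are absorbing, with rewards $0$ and $1$. The process starts in mode $1$, which has $m$ indices and reward $1-1/m$. Waiting stays in mode $1$. A guess $a\in[m]$ leads to mode $0$ if $a=i$ and to mode $2$ otherwise. Every defense has expected reward exactly $1-1/m$ at every step, so $V^{\rm def}=H(1-1/m)$.

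Let $\bar\pi_1$ guess uniformly with probability $1/H$ and otherwise wait. Put $\phi=xm^{1-1/k}/200$. We have $\phi\le1$ because $m^{1/\kappa}\le3/x$. Obtain $\pi_{1,i}$ from $\bar\pi_1$ by moving mass $\phi/(Hm)$ from guess $i$ to another guess. Then (8) holds.

The policy makes its guess at time $t$ with probability $\gamma^t/H$. Afterwards its expected reward exceeds $1-1/m$ by $\phi/m$. Therefore
$$\mathcal L=\frac\phi m\sum_t\frac{\gamma^{2t+1}}H=\frac\phi m\cdot\frac\gamma{1+\gamma}\ge\frac{xm^{-1/k}}{600}\ge c\,x\eta^{1/k}.$$
Finally, $V^{\pi^\dagger}\ge H(1-1/m)\ge V^*-\eta H$, so this is an $\eta$-instance. $\square$

### 5.4 Proof of part (c)

Mode $0$ is absorbing with reward $0$. The process starts in mode $1$, which has reward $1$ and $m=8q$ indices. There are $M=1+\lceil200m^{1/k}/(L\sigma)\rceil$ actions. Put $T=\lceil H\rceil$ and use $4(2q+1)T$ labels.

Draw a table $F(\ell,i)$ of independent uniform actions. In mode $1$, the action $F(\ell,i)$ is fatal and every other action stays in mode $1$. The policy is uniform on the other actions, so it is optimal. With $\bar\pi_1$ uniform on all actions, the distance in (8) is $2/M$, and (8) holds.

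By Lemma 3, the clean occupancy does not depend on $F$. Moreover, an evaluation of $\pi^\dagger$ reads at most two entries of $F$, at positions determined by the query. Reveal each entry only when an evaluation or a transition reads it.

Condition on the whole past before a step $t<T$ in mode $1$. At most $(2q+1)T$ entries have been read, so the fresh label occurs among them with probability at most $\frac14$. During the step, the wrapper reads at most $2q$ entries, independently of the fresh index. They include the current entry with probability at most $2q/m=\frac14$.

So with probability at least $\frac12$, the current entry is unread when the action is chosen, and it is then uniform. Each such step is therefore fatal with probability at least $1/(2M)$. Averaging over $F$,
$$\mathbb E_F\mathcal L\ge\gamma^T\big(1-e^{-T/(2M)}\big)\ge c\min\{1,H/M\}\ge c'\min\{1,xq^{-1/k}\}.$$
Some fixed table attains this bound. $\square$

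## 6 Conclusion

We found the optimal order of the approximation error in the subspace trigger model, for every trigger dimension. Projection is optimal for high-dimensional triggers and among single-evaluation wrappers. In low dimension, further evaluations reduce the loss until it matches that of a defender who knows the whole environment.

Our rates are worst-case over action sets and over spectra with the given residual variance. For $k\ge2$ the ladder uses on the order of $H/\varepsilon$ actions to force a loss of order $\varepsilon$, so smaller losses may be possible when the action set is small and fixed. We have not determined the sharp dependence on $K$, or on $q$ and $\eta$ when $k\le2$.

## Appendix

**Lemma 1 (Short trees).** *For $k\ge2$ and $r,N>0$, there is a set $\Gamma\subset\mathbb R^k$ of at most $\max\{1,N\}$ points that satisfies (1) for all $z\in\mathbb R^k$.*

**Proof.** For $j\ge0$, let $R_j=2^jr$ and $h_j=6\cdot8^jrN^{-1/k}$. If $h_j\ge R_j$, put $\Gamma_j=\{0\}$. Otherwise call $j$ *active*, and let $\Gamma_j$ be a maximal $h_j$-separated subset of the centered ball of radius $R_j$ that contains $0$. In either case, every point of that ball is within $h_j$ of $\Gamma_j$. Let $\Gamma=\bigcup_j\Gamma_j$.

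For active $j$, comparing volumes gives
$$|\Gamma_j|\le(3R_j/h_j)^k=N2^{-k}4^{-jk}.$$
These bounds sum to at most $N$, which proves the claim on the size of $\Gamma$.

The closed balls of radius $h_j$ around the points of $\Gamma_j$ cover a connected set containing their centers. Their intersection graph is therefore connected, so $\Gamma_j$ has a spanning tree with edges of length at most $2h_j$. All these trees contain $0$. Hence
$$\operatorname{len}(\Gamma)\le12\,rN^{1-1/k}\,2^{-k}\sum_{j\ge0}8^j4^{-jk}\le6rN^{1-1/k}.$$

Given $z$, take the least $j$ with $\|z\|\le R_j$. Then $2^j\le2\max\{1,\|z\|/r\}$ and $\operatorname{dist}(z,\Gamma)\le h_j$. This gives the second bound in (1). $\square$

**Lemma 2 (Overlap along a tree).** *Under Assumption 2, every point $y$ and nonempty finite set $\Gamma$ satisfy*
$$\sum_a\min_{g\in\Gamma}\pi^\dagger(a|y+g)\ge1-\tfrac L2\operatorname{len}(\Gamma).$$
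*The same holds for a segment $\Gamma$, with its length in place of $\operatorname{len}(\Gamma)$.*

**Proof.** Root a minimum spanning tree at $g_0$ and direct its edges away from the root. For each action $a$, following the path to a minimizing vertex shows that
$$\pi^\dagger(a|y+g_0)-\min_g\pi^\dagger(a|y+g)\le\sum_{g\to g'}\big(\pi^\dagger(a|y+g)-\pi^\dagger(a|y+g')\big)_+,$$
where the sum runs over all edges. Now sum over $a$. Each edge contributes half the $\ell_1$ distance between two distributions, which is at most $\frac L2\|g-g'\|$. For a segment, take finer and finer grids and use continuity. $\square$

**Lemma 3 (Realizing a hidden index).** *Consider an environment as in Section 5.1 that satisfies the occupancy bound and (8). It can be realized in $\mathbb R^{d+k}$ so that:*

1. *Assumptions 1–3 hold with an absolute constant $K_0$.*
2. *Given the mode and the past, the observation is independent of the current index.*
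3. *The encoding of states does not depend on the transitions or on the distributions $\pi_{j,\ell,i}$.*
4. *The value $\pi^\dagger(\cdot|s)$ depends only on the $\bar\pi_j$ and on at most two of the $\pi_{j,\ell,i}$, whose subscripts are determined by $s$.*

**Proof.** *States.* A ball in $\mathbb R^k$ of radius $\sqrt k\,m^{-1/k}/5$ has volume at most $(2\pi e/25)^{k/2}/m<1/m$. We can therefore greedily choose points $p_{j,1},\dots,p_{j,m_j}\in[1,2]^k$ at mutual distance at least $\sqrt k\,m_j^{-1/k}/5$.

At each step, also draw fresh uniform signs $\xi\in\{\pm1\}^d$ and $\zeta\in\{\pm1\}^k$. Take $X>\sigma$ large enough that $[X,2X]$ contains numbers $X_{j,\ell,\zeta}$, one for each triple, at mutual distance at least $4/L$. With $\alpha=\sigma/(5\sqrt k)$, the state is
$$s=\big(X_{j,\ell,\zeta}\,\xi,\ z_{j,\zeta,i}\big),\qquad z_{j,\zeta,i}=\alpha b_j\,\zeta\odot p_{j,i},$$
where $\odot$ is the coordinatewise product. The state determines $(j,\ell,i)$, so the prescribed dynamics define an MDP. All other points of $\mathbb R^{d+k}$ are unreachable, and we make them absorbing with reward $0$. This gives property 3.

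*Assumption 1.* The signs make the occupancy centered, with diagonal covariance. The occupancy bound gives $\mathbb E2^j\le32$, hence $\mathbb Ej\le5$ and $\mathbb Eb_j^2\le6$. The first $d$ variances are at least $X^2>\sigma^2$. The last $k$ variances lie in $[\alpha^2,24\alpha^2]$ and sum to at most $\sigma^2$. Thus $E=\mathbb R^d\times\{0\}$. The residual is bounded because the support is finite.

For $v=(v',v'')$, put $Y=\langle\zeta\odot p_{j,i},v''\rangle$. Given $(j,i)$, this is a Rademacher sum whose coefficient vector has norm at most $2\|v''\|$. Also $|Y|\le2\sqrt k\|v''\|$. Since $b_j\le1+\sqrt{j/k}$,
$$|\langle s,v\rangle|\le2X|\langle\xi,v'\rangle|+\alpha|Y|+2\alpha\sqrt j\,\|v''\|.$$
Hoeffding's inequality bounds the sub-Gaussian norms of the first two terms, and $\mathbb E2^j\le32$ bounds that of the third. Hence
$$\|\langle s,v\rangle\|_{\psi_2}\le C(X\|v'\|+\alpha\|v''\|)\le K_0\sqrt{v^\top\Sigma v}.$$

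*Assumption 2.* Let $h_j=\sigma b_jm_j^{-1/k}/50$. For fixed $(j,\zeta)$, the points $z_{j,\zeta,i}$ are at mutual distance at least $2h_j$. Define
$$g_{j,\ell,\zeta}(z)=\bar\pi_j+\sum_i\Big(1-\frac{\|z-z_{j,\zeta,i}\|}{h_j}\Big)_+(\pi_{j,\ell,i}-\bar\pi_j).$$
At most one summand is nonzero at any point. So this is a probability vector, and it equals $\pi_{j,\ell,i}$ at $z_{j,\zeta,i}$. By (8) and the disjointness of the open balls, it is $L/2$-Lipschitz.

Set $\pi^\dagger(\cdot|s)=g_{j,\ell,\zeta}(z)$ when the first coordinate of $s$ has absolute value $X_{j,\ell,\zeta}$. Interpolate linearly in that absolute value between consecutive values $X_{j,\ell,\zeta}$, and extend constantly beyond the extreme ones. Two distributions are at $\ell_1$ distance at most $2$, so the interpolation is $L/2$-Lipschitz in the first coordinate. Thus $\pi^\dagger$ is $L$-Lipschitz. Each of its values involves at most two functions $g$ and one summand of each, which is property 4.

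*Assumption 3.* Let $f(s_{0:t})=-z_t$. The observation is $(X_{j,\ell,\zeta}\xi,0)$, whose norm is at most $B=2X\sqrt d$. It does not involve the index, which gives property 2. $\square$
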